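# How much can you overfit by looking at a plot? Controlling bias via anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analysts look at histograms and scatter plots before deciding what to report. Such a plot shows every point, but usually not the hypothesis each point belongs to. Its entropy grows with the number $m$ of hypotheses, or is infinite, so information usage bounds suggest that looking can be as risky as searching through all of them. We show that for independent hypotheses with arbitrary, unequal distributions, $m$ drops out. After an analyst sees an exact histogram with $k$ bins, the right Bonferroni factor for the hypothesis she picks is $k^2-k+1$. The information the histogram carries about the individual hypotheses, summed over all of them, is $O(k)$. This gives the optimal order of bias for weighted combinations and low-sensitivity statistics. For plots of unlimited resolution, the number of bins is replaced by the number of points that could be re-identified from their positions. For Gaussian scatter plots we determine the worst-case bias up to universal constants in every dimension.

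## I. Introduction

Nearly every data analysis begins with a picture. The picture then shapes which hypothesis is tested and which summary is reported, and the reported numbers are rarely corrected for this.

Russo and Zou [1] bound the bias of a data-dependent choice by its *information usage*, the mutual information between the choice and the candidate estimates. They apply this to visualization by supposing that the analyst retains one coarse feature of a plot, such as the number of clusters, and they caution that retaining more could raise the bias. We ask what happens if she retains everything.

**Example 1.** *Carol has a test statistic for each of 20,000 genes and draws a histogram with 20 bins. From earlier studies she knows roughly where each gene should fall. She studies the bar heights, picks one gene, and only then looks up its p-value. Must she correct for 20,000 tests?*

**Example 2.** *Dev draws the same genes as unlabeled dots in a scatter plot. He zooms in without limit and runs clustering algorithms on the dots. He then designs a weighted gene score and evaluates it on the same data. How biased can the score be?*

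Information usage offers little reassurance here. For identically distributed genes, a $k$-bin histogram has entropy about $\frac{k-1}{2}\log m$, and a scatter plot carries infinite information. A choice that depends on their fine details can have information usage of order $\log m$, as exhaustive search does.

But Carol and Dev do not see the labels. When all genes have the same distribution, symmetry makes this protective. When the distributions differ, the protection is unclear. A point in an unusual place may betray its owner, an empty spot may show who has moved, and such deductions can be chained across the plot. We bound what all of them can achieve together.

Section II gives the model and Section III discusses earlier work. Section IV treats histograms, Section V treats plots of unlimited resolution, and Section VI specializes to Gaussian data.

## II. A Model of Visual Exploration

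There are $m$ *units*, such as genes, with independent data $D_1,\dots,D_m$ in standard Borel spaces. Their distributions are arbitrary. Unit $i$ has an estimate $\phi_i=\phi_i(D_i)$ with mean $\mu_i$, and a plotted position $X_i=X_i(D_i)$ with law $P_i$. The **plot** $\Pi$ is the multiset $\{X_1,\dots,X_m\}$. If there are $k$ possible positions, it is a histogram with $k$ bins.

The analyst's choice is any measurable function of $\Pi$ and of independent randomness, on which we condition throughout. She may know every distribution exactly. Any clustering or embedding of the unlabeled points is a function of $\Pi$, and so is covered.

**Selecting one unit.** Carol chooses an index $T$, with bias $\mathbf E[\phi_T-\mu_T]$.

**Selecting weights.** Dev chooses a unit vector $v$, with bias $\mathbf E\sum_i v_i(\phi_i-\mu_i)$. By Cauchy–Schwarz this is at most $\sqrt{\mathrm{df}}$ in absolute value, where
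$$\mathrm{df}=\sum_{i=1}^m\mathbf E\big[\mathbf E[\phi_i-\mu_i\mid\Pi]^2\big].$$
This quantity is the mean square of the largest conditional bias available to him. We think of it as the degrees of freedom spent by looking.

Logarithms are natural, and $c,C$ denote positive universal constants. We call $\phi_i$ $\sigma$-sub-Gaussian if $\mathbf Ee^{\lambda(\phi_i-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$.

## III. Related Work

The bound $\sigma\sqrt{2I(T;\boldsymbol\phi)}$ of [1] and the description length bounds of [2] both depend on $m$ when applied to an exact plot. Bu, Zou and Veeravalli [3] refine information usage by measuring information about one observation at a time, and Steinke and Zakynthinou [4] by conditioning on a ghost sample. We use both ideas. Our task is to bound the resulting quantities.

In clinical trials, symmetry justifies adapting to blinded data under a null hypothesis [5], but blinding does not in general prevent bias [6]. In privacy, shuffling amplifies protection when the individual laws share a common component [7], [8], and exact counts can be private under assumptions on the randomness of the data [9].

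The closest results we know for unequal laws are due to Han and Niles-Weed [10]. They compare a shuffled sample with an i.i.d. one, with bounds free of $m$, for families of finite $\chi^2$ capacity in which every two laws overlap uniformly. Our general results need no common component and no such overlap. We use one of their inequalities in Proposition 4. Carey et al. [11] bound the number of re-identifiable users by the number of distinct observed values, a count akin to the one in Proposition 1.

The proof of Proposition 2 borrows the projection argument behind Stam's inequality [12] and the idea of sampling edges in proportion to effective resistance [13]. The result is an information-theoretic analogue of Foster's theorem [14] that the effective resistances of the edges of a connected $k$-vertex graph sum to $k-1$.

## IV. Controlling the Bias from Histograms

**The number of bins replaces the number of hypotheses.** Our first result allows several rounds of exploration. The analyst sees $r$ histograms in turn, with $k_1,\dots,k_r$ bins. The bin of unit $i$ in each may depend on $i$, on $D_i$, and on the earlier histograms.

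**Proposition 1.** *Let $K=\prod_{t=1}^r(k_t^2-k_t+1)$. For all nonnegative functions $g_i$,*
$$\mathbf E\,g_T(D_T)\le K\max_i\mathbf E\,g_i(D_i).$$
*The factor $K$ cannot be lowered.*

If each unit has a valid p-value, the selected one is therefore at most $\alpha$ with probability at most $K\alpha$. Carol needs a correction for 381 tests, however many genes she has. For $\sigma$-sub-Gaussian estimates, taking $g_i=e^{\lambda(\phi_i-\mu_i)}$ and applying Jensen's inequality gives
$$|\mathbf E[\phi_T-\mu_T]|\le\sigma\sqrt{2\log K}.$$
The factor is quadratic because a unit can be recognized both by the bin it entered and by the bin it left.

**A histogram carries $O(k)$ information about its units.** Weights can exploit small leaks from many units at once, so we need to control their total.

**Proposition 2.** *Let $\Pi$ consist of $r$ histograms, specified in advance, with $k$ bins in all. Then*
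$$\sum_{i=1}^m I(D_i;\Pi)\le J:=Ck\log(2r).$$
*For every $r\ge1$ and $b\ge2$, there is an example with $b$ bins per histogram in which the sum is at least $ck\log(2r)$.*

Independence alone bounds this sum by $H(\Pi)$, which grows with $m$. The proposition removes that growth with no assumption on the laws.

**Corollary 1.** *In the setting of Proposition 2:*

1. *If the estimates are $\sigma$-sub-Gaussian, then $\mathrm{df}\le2\sigma^2J$. The worst-case bias from selecting weights is of order $\sigma\sqrt{k\log(2r)}$.*
2. *Suppose the analyst chooses among countably many statistics of the whole dataset, each of which changes by at most $1/m$ when one unit's data changes. Then her bias is at most $\sqrt{2J/m}$.*

**Example: unrestricted statistics.** Some condition on the reported statistic is necessary. For each possible histogram $h$, the statistic $\sqrt{\log(1/\mathbf P(\Pi=h))}\,\mathbf 1\{\Pi=h\}$ is sub-Gaussian with a universal parameter. For uniform bins and large $m$, choosing $h=\Pi$ gives bias of order $\sqrt{k\log m}$. Corollary 1 says that weighted sums and low-sensitivity statistics cannot exploit this extra information.

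## V. Plots of Unlimited Resolution

A scatter plot has no bins, so we count how many units can be told apart. Let $p_i$ be the density of $P_i$ with respect to a common measure, and let $o_{ij}=\int\min(p_i,p_j)$ be the overlap of two laws. Define
$$\frac1M=\min_\pi\sum_{i,j}\pi_i\pi_jo_{ij},\qquad R=\max_{\emptyset\ne U\subseteq[m]}\int\frac{\sum_{i\in U}p_i^2}{\sum_{i\in U}p_i},$$
where $\pi$ ranges over probability vectors.

The number $M$ is the *maximum diversity* [15] of the overlap matrix. The integral defining $R$ is the expected number of correct labels when each point from $U$ is labeled by a draw from its one-point posterior. We show in Appendix D that $M\le4R$. If the laws take $N$ mutually singular values, then $M=R=N$, however many units share each law.

**Selecting one unit.**

**Proposition 3.** *For all nonnegative functions $g_i$,*
$$\mathbf E\,g_T(X_T)\le8M\int\max_i\,g_i(x)p_i(x)\,dx.$$

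In particular, the selected point has density at most $8M\max_ip_i$. Functions of $D_i$ are covered by conditioning on $X_i$. The main step bounds how well a unit can be recognized by its absence. Let $\Pi_{-i}$ be the plot without unit $i$.

**Lemma 1.** *Every rule $\hat\imath$ for guessing the missing unit satisfies $\sum_i\mathbf P(\hat\imath(\Pi_{-i})=i)\le8M$.*

**Example: rare signatures.** The integral in Proposition 3 cannot be replaced by $\max_i\mathbf Eg_i$. Suppose each unit lands at a private location with probability $1/m$, and otherwise follows a common law. Then $M\le2$. Yet with probability at least $1-1/e$, the analyst can name a unit whose rare event occurred.

**Selecting weights.** For atomless laws, $R$ determines the worst-case degrees of freedom up to a polynomial.

**Proposition 4.** *If $|\phi_i-\mu_i|\le1$ for all $i$, then the plot of any subset of the units has*
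$$\mathrm{df}\le CR^2\log(2R).$$
*If the $P_i$ have no atoms, then for some subset and some such estimates, $\mathrm{df}\ge R$.*

The lower bound refers to a subset because additional units can hide the others.

## VI. When Is the Bias Large or Small? Gaussian Plots

Gaussian positions have no rare signatures, and $M$ alone governs the bias.

**Proposition 5.** *Let $X_i\sim\mathcal N(\theta_i,I_d)$, in any dimension $d$. If the estimates are $\sigma$-sub-Gaussian, then for the plot of any subset of the units,*
$$|\mathbf E[\phi_T-\mu_T]|\le9\sigma\sqrt{\log(eM)}.$$
*Conversely, if $\phi_i$ is the first coordinate of $X_i$, then the plot of some subset allows bias at least $\sqrt{\log M}-C$.*

If $N$ balls of radius one cover the means, then overlaps within a ball exceed $1/4$, so $M\le4N$. The bias is then $O(\sigma\sqrt{\log(2N)})$, whatever $m$ and $d$ are. In one dimension we also obtain the leading constant.

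**Corollary 2.** *Suppose $\phi_i=X_i\sim\mathcal N(\mu_i,\sigma^2)$, and $N$ intervals of length $\sigma$ cover the means. Then*
$$|\mathbf E[\phi_T-\mu_T]|\le\sigma\sqrt{2\log(19N)},\qquad\mathrm{df}\le22N\sigma^2.$$

With $N$ widely separated units the labels are effectively visible. The bias can then reach $(1-o(1))\sigma\sqrt{2\log N}$, and df approaches $N\sigma^2$.

Signal thus plays the opposite role to the one it has for rank selection in [1]. There, separating the means stabilizes the choice and lowers the bias. Here it removes anonymity and raises the bias that is possible.

## VII. Discussion

Hiding labels limits overfitting without adding noise or withholding data. The cost of looking depends on how many kinds of units the plot distinguishes.

These results have limits. Independence is essential: with dependent data, the count in one bin could equal the index of the luckiest unit. The constant in Proposition 2 is large, so its gain over the entropy bound is asymptotic. We have not extended Proposition 2 to adaptively chosen histograms. Finally, Proposition 4 leaves a gap between $R$ and $R^2\log R$, and we expect the lower bound to be the right order.

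## Appendix A. Overview of the Appendix

Appendix B proves Proposition 1. Appendix C proves Proposition 2 and Corollary 1. Appendix D treats general plots, and Appendix E treats Gaussian plots.

## Appendix B. Selecting One Unit: Proof of Proposition 1

Changing one unit changes histogram $t$ by an element of $\mathcal B_t=\{e_y-e_x:x,y\in[k_t]\}$, a set of size $k_t^2-k_t+1$.

For $b\in\prod_t\mathcal B_t$, run the analyst on $D$, but add $b_t$ to histogram $t$ before showing it to her. Extend her rule arbitrarily to impossible displays. Let $\mathcal L(D)$ be the set of indices chosen in these $K$ runs.

Let $D^{(i)}$ be $D$ with $D_i$ replaced by an independent copy $D_i'$. By induction on $t$, the run on $D^{(i)}$ coincides with one of the $K$ runs. Hence $T(D^{(i)})\in\mathcal L(D)$, and
$$\mathbf Eg_T(D_T)=\sum_i\mathbf E\big[g_i(D_i')\mathbf 1\{T(D^{(i)})=i\}\big]\le\sum_i\mathbf Eg_i(D_i')\,\mathbf P(i\in\mathcal L(D))\le K\max_i\mathbf Eg_i .$$

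For sharpness, take one unit for each $b\in\prod_t\mathcal B_t$, with an event $E_b$ of probability $\alpha$. The unit occupies fixed default bins, except that on $E_b$ it moves so as to change the display by $b$. The analyst picks the unit whose label equals the deviation from the default display, if there is one. When exactly one event occurs, she picks its owner. With $g_b=\mathbf 1_{E_b}$, the left side is at least $K\alpha(1-\alpha)^{K-1}$. Let $\alpha\to0$. ∎

## Appendix C. The Information in a Sum

We prove a statement about sums in any abelian group. Write $n\mathcal B$ for the $n$-fold sumset of $\mathcal B$.

**Proposition 6.** *Let $X_1,\dots,X_m$ be independent, with values in a finite subset $\mathcal A$ of an abelian group, and put $\mathcal B=\mathcal A-\mathcal A$. Suppose $\Delta\ge1$ and*
$$\log|n\mathcal B|\le\Delta+n/8\quad\text{for all }n\ge0.\tag{1}$$
*Then $\sum_iI(X_i;X_1+\dots+X_m)\le1136\,\Delta$.*

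Throughout this appendix, $\Pi_U=\sum_{j\in U}X_j$.

### A. Fair coins

First suppose $X_j$ equals $u_j$ or $v_j$ according to a uniform sign $\epsilon_j$. For $i\notin U$, put
$$\kappa_i(U)=\mathbf E\big[\mathbf E[\epsilon_i\mid X_i+\Pi_U]^2\big]\in[0,1].$$
This is nonincreasing in $U$. The next lemma says that the protection offered by disjoint crowds adds up.

**Lemma 2.** *If $U_1,\dots,U_s$ partition $U$, with empty parts allowed, and $\kappa_i(U)>0$, then*
$$\frac1{\kappa_i(U)}-1\ge\sum_{l=1}^s\Big(\frac1{\kappa_i(U_l)}-1\Big).$$

*Proof.* Let $h$ and $h_l$ be the conditional means of $\epsilon_i$ given $X_i+\Pi_U$ and given $X_i+\Pi_{U_l}$. Put
$$\kappa=\kappa_i(U),\qquad c_l=\frac1{\kappa_i(U_l)}-1,\qquad\xi_l=\frac{h_l}{\kappa_i(U_l)}-\epsilon_i.$$
We have $\mathbf E[h_l\mid\epsilon_i]=\kappa_i(U_l)\epsilon_i$. So, given $\epsilon_i$, the $\xi_l$ are independent and centered. Also $\mathbf E\xi_l^2=c_l$.

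The variable $h$ is a function of $X_i+\Pi_{U_l}$ and of variables independent of $(\epsilon_i,\Pi_{U_l})$. Hence $\mathbf E[hh_l]=\mathbf E[h\epsilon_i]=\kappa$, and so $\mathbf E[h\xi_l]=\kappa c_l$.

For $Z=\epsilon_i+\sum_l\xi_l$, this gives $\mathbf EZ^2=1+\sum_lc_l$ and $\mathbf E[hZ]=\kappa(1+\sum_lc_l)$. Since $\mathbf Eh^2=\kappa$, Cauchy–Schwarz yields $\kappa(1+\sum_lc_l)\le1$. ∎

**Lemma 3.** *The numbers $\kappa_i=\kappa_i([m]\setminus i)$ satisfy $\sum_i\kappa_i\le16\Delta$.*

*Proof.* Fix $i$ with $\kappa_i>0$, and let $s=\lceil1/\kappa_i\rceil\le2/\kappa_i$. Assign the other units independently and uniformly to $s$ groups. Lemma 2 gives $s\,\mathbf E[1/\kappa_i(U_1)-1]\le s$, so Jensen's inequality gives $\mathbf E\kappa_i(U_1)\ge1/2$. By monotonicity, the same holds for any random set containing the other units independently with probabilities at most $\kappa_i/2$.

Order the units so that $\kappa_1\le\dots\le\kappa_m$. Let $W$ contain each $j$ independently with probability $\kappa_j/2$, and put $W_{<i}=W\cap[i-1]$. Then $\mathbf E\kappa_i(W_{<i})\ge1/2$ whenever $\kappa_i>0$. For fixed $W$, telescoping and Pinsker's inequality give
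$$H(\Pi_W)=\sum_{i\in W}I(\epsilon_i;X_i+\Pi_{W_{<i}})\ge\frac12\sum_{i\in W}\kappa_i(W_{<i}).$$
The right side has mean at least $\mathbf E|W|/4$. The sum $\Pi_W$ lies in a translate of $|W|\mathcal B$, so the left side is at most $\Delta+|W|/8$. Thus $\frac12\sum_i\kappa_i=\mathbf E|W|\le8\Delta$. ∎

### B. General laws: proof of Proposition 6

Let $p_i$ be the mass function of $X_i$. We use the Le Cam divergence
$$\mathrm{LC}(P,Q)=\frac12\sum_z\frac{(P(z)-Q(z))^2}{P(z)+Q(z)}\in[0,1],$$
which is jointly convex and satisfies data processing. For $p_i(x)>0$ and $i\notin U$, define, identifying variables with their laws,
$$\delta_{ix}(U)=\mathrm{LC}(x+\Pi_U,\;X_i+\Pi_U),\qquad d_{ix}(U)=\mathrm{KL}(x+\Pi_U\,\|\,X_i+\Pi_U).$$
Both are finite and nonincreasing in $U$. Let $\bar\delta_{ix}$ and $\bar d_{ix}$ be their averages over a uniformly random $U\subseteq[m]\setminus i$. The quantity to be bounded is $\sum_{i,x}p_i(x)d_{ix}([m]\setminus i)$.

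*Step 1: the bounded divergence.* Generate each $X_j$ by drawing $u_j,v_j$ independently from $p_j$ and choosing one with a fair coin. Given the pairs, $\kappa_i(U)$ is the Le Cam divergence between $u_i+\Pi_U$ and $v_i+\Pi_U$. Joint convexity shows that its mean is at least $\sum_xp_i(x)\delta_{ix}(U)$. Apply Lemma 3 to a uniformly random subset of the units and average. This gives
$$\sum_{i,x}p_i(x)\bar\delta_{ix}\le32\Delta.\tag{2}$$

*Step 2: outcomes of small total mass.* We claim that for any subsets $G_i$ of the supports,
$$\sum_i\sum_{x\in G_i}p_i(x)\bar d_{ix}\le4\Delta+\sum_ip_i(G_i).\tag{3}$$
Let $\tilde X_i$ equal $X_i$ if $X_i\in G_i$, and a symbol $*$ otherwise. We can realize $X_i$ so that it equals $Y_i$ when $\tilde X_i=*$, where $Y_i\sim p_i(\cdot\mid G_i^c)$ is independent of $\tilde X_i$. If $p_i(G_i)=1$, take $Y_i\in\mathcal A$ constant. For fixed $W$, independence gives
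$$\sum_{i\in W}\sum_{x\in G_i}p_i(x)d_{ix}(W\setminus i)\le\sum_{i\in W}I(\tilde X_i;\Pi_W)\le I(\tilde X;\Pi_W\mid Y)\le H(\Pi_W\mid Y).$$
Let $L$ count the $i\in W$ with $\tilde X_i\ne*$. Then $\Pi_W-\sum_{i\in W}Y_i\in L\mathcal B$. Comparison with a geometric law gives $H(L)\le(1+\mathbf EL)\log2$. By (1),
$$H(\Pi_W\mid Y)\le H(L)+\Delta+\mathbf EL/8\le2\Delta+\mathbf EL.$$
Averaging over a uniformly random $W$ proves (3).

Now take $G_i=\{x:\bar\delta_{ix}>t\}$, integrate (3) over $t\in[0,1]$, and use (2):
$$\sum_{i,x}p_i(x)\bar\delta_{ix}\bar d_{ix}\le36\Delta.\tag{4}$$

*Step 3: a product inequality.* Fix $i$ and $x$ and drop these subscripts. We claim that for disjoint $U,V$,
$$d(U\cup V)\le\delta(U)\,\big(22+12\,d(V)\big).\tag{5}$$
Let $P_U$ and $Q_U$ be the mass functions of $x+\Pi_U$ and $X_i+\Pi_U$, and put $\ell_U=(Q_U/P_U)(x+\Pi_U)$. Let $\psi(t)=(\log\frac1{4t})_+$, which is convex and nonincreasing. For $t>0$,
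$$t-1-\log t\le5\,\frac{(1-t)^2}{1+t}+\psi(t).$$
For $t\ge1/4$ this follows from $\log t\ge1-1/t$. For $t<1/4$, the left side minus $\psi(t)$ is below $1$, while the first term on the right exceeds $2$. Applying this termwise to $\mathrm{KL}(P\|Q)=\sum(P\log\frac PQ-P+Q)$, where terms with $P=0$ are immediate, gives
$$d(U\cup V)\le10\,\delta(U\cup V)+\mathbf E\psi(\ell_{U\cup V}).$$

The law $Q_{U\cup V}$ is $Q_U$ convolved with the law of $\Pi_V$. Discarding the terms outside the support of $P_U$ shows that $\ell_{U\cup V}\ge\mathbf E[\ell_U\mid\Pi_{U\cup V}]$. The same holds for $\ell_V$. By Jensen's inequality and independence,
$$\mathbf E\psi(\ell_{U\cup V})\le\mathbf E\psi\Big(\frac{\ell_U+\ell_V}2\Big)\le\mathbf P(\ell_U<\tfrac12)\;\mathbf E(-\log\ell_V)_+.$$
The first factor is at most $12\delta(U)$, since $\frac{(1-t)^2}{2(1+t)}\ge\frac1{12}$ for $t\le\frac12$. The second equals $d(V)+\mathbf E(\log\ell_V)_+$, which is at most $d(V)+1$. Together with $\delta(U\cup V)\le\delta(U)$, this proves (5).

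*Step 4: conclusion.* Take $U\subseteq[m]\setminus i$ uniformly at random and let $V$ be its complement there. Then $\delta(U)$ decreases in $U$ and $d(V)$ increases in $U$. Harris's inequality [16] says that such functions of independent bits have nonpositive covariance. Averaging (5) therefore gives
$$d_{ix}([m]\setminus i)\le\bar\delta_{ix}(22+12\bar d_{ix}).$$
By (2) and (4), the total is at most $(22\cdot32+12\cdot36)\Delta=1136\Delta$. ∎

### C. Proof of Proposition 2

Let $X_i\in\mathbb Z^k$ indicate the $r$ bins occupied by unit $i$. Then $\Pi=\sum_iX_i$ and $I(D_i;\Pi)=I(X_i;\Pi)$. Elements of $n\mathcal B$ have $\ell_1$ norm at most $2rn$, so
$$|n\mathcal B|\,e^{-n/8}\le\sum_{z\in\mathbb Z^k}e^{-\|z\|_1/(16r)}=\coth\!\big(\tfrac1{32r}\big)^k\le(33r)^k.$$
Apply Proposition 6 with $\Delta=k\log(33r)$.

For the lower bound we use a classical result on coin weighing.

**Fact 1** [17]. *For every $r\ge1$ there is an $r\times n$ zero-one matrix, with $n\ge cr\log(2r)$, that is injective on $\{0,1\}^n$.*

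Give each of $n$ units a fair bit. In histogram $t$, put unit $i$ in the second bin if both its bit and entry $(t,i)$ equal one, and in the first bin otherwise. The display determines all the bits. Using $\lfloor b/2\rfloor$ independent copies on disjoint pairs of bins reveals at least $ck\log(2r)$ bits. ∎

### D. Proof of Corollary 1

The variational formula for KL divergence, used as in [1], gives
$$\mathbf E[\phi_i-\mu_i\mid\Pi]^2\le2\sigma^2\,\mathrm{KL}\big(\mathrm{law}(D_i\mid\Pi)\,\|\,\mathrm{law}(D_i)\big).$$
Taking expectations and summing bounds df. In the example above, let $\phi_i=\pm\sigma$ encode the bit of unit $i$. Choosing $v$ proportional to $\boldsymbol\phi$ attains the stated order.

For the second part we use Marton's sequential coupling [18]. Proposition 2 applies to every subset of the units. By repeatedly removing the unit with least information, we can order them so that
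$$I(D_i;\Pi_{\{i,\dots,m\}})\le\frac J{m-i+1}.$$
Given $\Pi$, draw pairs $(D_i,D_i')$ in this order. At each step, optimally couple the law of $D_i$ given $(\Pi,D_1,\dots,D_{i-1})$ with its unconditional law. Then $D'$ is a copy of the dataset that is independent of $\Pi$.

The conditional law at step $i$ is that of $D_i$ given $\Pi_{\{i,\dots,m\}}$. By Pinsker's inequality, the expected number of indices with $D_i\ne D_i'$ is at most $\sum_{n=1}^m\sqrt{J/(2n)}\le\sqrt{2Jm}$. The bias is the expected difference between the chosen statistic on $D$ and on $D'$, so it is at most $\sqrt{2J/m}$. ∎

## Appendix D. Proofs for General Plots

### A. Proof of Lemma 1 and Proposition 3

Let $F_i$ be the set of plots on which $\hat\imath=i$. For $j\ne i$, put $a_{ij}=\min\{1,p_i(X_j)/p_j(X_j)\}$, which has mean $o_{ij}$. Integrating over the position of $X_j$ and using $\min(p_i,p_j)\le p_i$ gives
$$\mathbf E\big[a_{ij}\mathbf 1\{\Pi_{-i}\in F_i\}\big]\le\mathbf P(\Pi_{-j}\in F_i).$$

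For $w\in[0,1]^m$, let $V_i=\sum_{j\ne i}w_ja_{ij}$. By Brouwer's fixed point theorem we can choose $w$ so that $w_i=\mathbf E(1-V_i)_+$ for every $i$. Since $1\le V_i+(1-V_i)_+$ and the $F_i$ are disjoint,
$$\sum_i\mathbf P(\Pi_{-i}\in F_i)\le\sum_jw_j\sum_i\mathbf P(\Pi_{-j}\in F_i)+\sum_iw_i\le2\sum_iw_i.$$

It remains to bound the weights. Fix $i$ with $w_i>0$. Let $V_i'$ be the part of $V_i$ from indices with $w_j\le w_i$, and let $\nu_i$ be its mean. Its terms are independent and lie in $[0,w_i]$, so its variance is at most $w_i\nu_i$. If $\nu_i>1$, the inequality $(y-t)_+\le y^2/(4t)$ for $t>0$ gives
$$w_i\le\mathbf E(1-V_i')_+\le\frac{w_i\nu_i}{4(\nu_i-1)}.$$
Hence $\nu_i\le4/3$ in every case. Charging each pair to its heavier member,
$$\frac{(\sum_iw_i)^2}M\le\sum_{i,j}w_iw_jo_{ij}\le\sum_iw_i^2+2\sum_iw_i\nu_i\le\frac{11}3\sum_iw_i.$$
So $2\sum_iw_i\le8M$, which proves the lemma.

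For the proposition, write
$$\mathbf Eg_T(X_T)=\int\sum_ig_i(x)p_i(x)\,\mathbf P\big(T(\Pi_{-i}\cup\{x\})=i\big)\,dx.$$
For each $x$, apply Lemma 1 to the rule $T(\cdot\cup\{x\})$. ∎

### B. Comparing $M$ and $R$

Draw $n$ units independently from the distribution $\pi$ that attains $M$. This shows that there is a list $i_1,\dots,i_n$, possibly with repeats, such that
$$\sum_{s<t}o_{i_si_t}\le\binom n2\Big/M.\tag{6}$$
Take $n=\lceil M\rceil$, so that the right side is at most $n/2$, and let $U$ be the set of listed units. Nonnegative numbers satisfy $\max_sa_s\ge\sum_sa_s-\sum_{s<t}\min(a_s,a_t)$. Hence $\int\max_{i\in U}p_i\ge n/2$. By Cauchy–Schwarz,
$$R\ge\frac{(\int\max_{i\in U}p_i)^2}{|U|}\ge\frac M4.$$

### C. Proof of Proposition 4

Neither $M$ nor $R$ increases on passing to a subset, so it suffices to prove the upper bound for the full collection. We split the units into a few well-mixed classes. Put $e(U,V)=\sum_{i\in U,j\in V}o_{ij}$, and note that $e(U,U)\ge|U|^2/M$.

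**Lemma 4.** *The units can be partitioned into at most $2M$ classes such that every split $U_1,U_2$ of a class has $e(U_1,U_2)\ge|U_1||U_2|/(16M^6)$.*

*Proof.* Let $W$ be the set of units not yet assigned. Choose a nonempty *core* $B\subseteq W$ maximizing $e(B,B)/|B|^{3/2}$. Comparison with $W$ shows that $|B|\ge|W|/M^2$. For a split $B_1,B_2$ with $x=|B_1|/|B|$, maximality gives
$$2e(B_1,B_2)\ge e(B,B)\big(1-x^{3/2}-(1-x)^{3/2}\big)\ge e(B,B)\,x(1-x)\ge\frac{|B_1||B_2|}M.$$
Let the next class be $U=\{i\in W:e(\{i\},B)\ge|B|/(2M)\}$. It contains $B$, by the last display and $o_{ii}=1$. Remove $U$ and repeat.

The average overlap between two different cores is below $1/(2M)$. If there are $t$ cores, the equal mixture of the uniform laws on them gives $1/M\le1/t+1/(2M)$. So $t\le2M$.

Now split a class into $U_1,U_2$. Put $B_l=B\cap U_l$, with $|B_1|\le|B_2|$. If $|B_1|\le|B|/(4M)$, then each $i\in U_1$ has $e(\{i\},B_2)\ge|B|/(4M)\ge|U|/(4M^3)$. Otherwise $e(B_1,B_2)\ge|B|^2/(16M^2)\ge|U|^2/(16M^6)$. Either case gives the claim. ∎

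Within a class we use two known facts.

**Fact 2** [10]. *Let $q_1,\dots,q_n$ be densities with average $\bar q$, and let $\mathbb Q$ be the law of independent draws from them, listed in uniformly random order. The matrix $A_{ij}=\int q_iq_j/(n\bar q)$ is positive semidefinite and doubly stochastic. If its eigenvalues are $1=\lambda_1\ge\lambda_2\ge\cdots$, then*
$$\mathrm{KL}(\mathbb Q\,\|\,\bar q^{\otimes n})\le-\sum_{l\ge2}\log(1-\lambda_l).$$

We recall the argument. Expanding the square gives $1+\chi^2=\frac{n^n}{n!}\operatorname{per}A$. Also $\operatorname{per}A=\mathbf E\prod_i|G_i|^2$ for a circular complex Gaussian vector $G$ with covariance $A$. The arithmetic–geometric mean inequality then bounds $1+\chi^2$ by the complete homogeneous polynomial $h_n(\lambda)$, which is at most $\prod_{l\ge2}(1-\lambda_l)^{-1}$.

**Fact 3** [19]. *If $A$ is symmetric and stochastic, and $\sum_{i\in S,j\notin S}A_{ij}\ge\gamma|S|$ whenever $|S|\le n/2$, then $1-\lambda_2\ge\gamma^2/2$.*

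*Upper bound.* Showing the plot of each class separately can only increase df. Fix a class $U$ of size $n$, with plot $\Pi_U$ and average density $\bar p$.

Put $f_i(x)=\mathbf E[\phi_i-\mu_i\mid X_i=x]$. Draw independent uniform signs $\epsilon_i$, and then draw $X_i$ from $q_i=p_i(1+\epsilon_if_i/2)$. This leaves the law of $X$ unchanged, and $\mathbf E[\epsilon_i\mid X]=f_i(X_i)/2$. By Pinsker's inequality and independence,
$$\frac18\sum_{i\in U}\mathbf E\big[\mathbf E[f_i(X_i)\mid\Pi_U]^2\big]\le I(\epsilon;\Pi_U)\le\mathbf E\,\mathrm{KL}(\mathbb Q\|\bar p^{\otimes n})=\mathbf E\,\mathrm{KL}(\mathbb Q\|\bar q^{\otimes n})+n\,\mathbf E\,\mathrm{KL}(\bar q\|\bar p).$$
The equality holds because each coordinate of $\mathbb Q$ has law $\bar q$. The last term is at most $n\,\mathbf E\chi^2(\bar q\|\bar p)\le R/4$.

For every choice of signs, $\operatorname{tr}A\le9R/2$, and Cauchy–Schwarz gives
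$$A_{ij}\ge\frac{(\int\sqrt{q_iq_j})^2}n\ge\frac{o_{ij}^2}{4n}.$$
By Lemma 4 and Jensen's inequality, Fact 3 applies with $\gamma=cM^{-12}$. Since $-\log(1-\lambda)\le\lambda\big(1+\log\frac1{1-\lambda}\big)$, Fact 2 bounds the remaining term by $CR\log(2M)$. Sum over the at most $2M$ classes and use $M\le4R$.

*Lower bound.* Let $U$ attain $R$, and put $p=\sum_{j\in U}p_j$. By Lyapunov's convexity theorem, some set bisects each of the atomless measures with densities $p_ip_j/p$, for $i,j\in U$. Let $f$ equal $1$ on this set and $-1$ elsewhere, and put $\phi_i=f(X_i)$. Summing over $j$ shows that $\mu_i=0$.

The variable $h_i=\sum_{j\in U}f(X_j)p_i(X_j)/p(X_j)$ is a function of $\Pi_U$ with independent centered terms. It satisfies
$$\mathbf Eh_i^2=\mathbf E[h_i\phi_i]=\int p_i^2/p.$$
Cauchy–Schwarz gives $\mathbf E\big[\mathbf E[\phi_i\mid\Pi_U]^2\big]\ge\int p_i^2/p$. Sum over $i\in U$. ∎

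## Appendix E. Proofs for Gaussian Plots

Put $\rho_{ij}=\|\theta_i-\theta_j\|$, $s_{ij}=e^{-5\rho_{ij}^2/2}$ and $n_i=\sum_js_{ij}$. With $\bar\Phi$ the standard normal tail, $o_{ij}=2\bar\Phi(\rho_{ij}/2)\le e^{-\rho_{ij}^2/8}$. Thus $s_{ij}\ge o_{ij}^{20}$.

**Lemma 5.** *If $\mathbf Ef(X_i)=0$, then $\mathbf E\big[\mathbf E[f(X_i)\mid\Pi]^2\big]\le\|f(X_i)\|_4^2/n_i$.*

*Proof.* For each $j$, including $j=i$, put
$$h_j=f(X_j)\,\frac{p_i(X_j)\,p_j(X_i)}{p_j(X_j)\,p_i(X_i)}.$$
Swapping two points preserves the plot, so $\mathbf E[h_j\mid\Pi]=\mathbf E[f(X_i)\mid\Pi]$. Given $X_i$, the $h_j$ with $j\ne i$ are independent and centered. Hence all the $h_j$ are orthogonal.

We have $\int p_j^2/p_i=e^{\rho_{ij}^2}$ and $\int p_i^3/p_j^2=e^{3\rho_{ij}^2}$. By Cauchy–Schwarz, $\mathbf Eh_j^2\le\|f(X_i)\|_4^2/s_{ij}$. So the average $\sum_js_{ij}h_j/n_i$ has second moment at most $\|f(X_i)\|_4^2/n_i$. Conditioning on $\Pi$ can only lower it. ∎

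### A. Proof of Proposition 5

Let $\Lambda=\sum_i1/n_i$, a quantity known as the spread [20], and put $\pi_i=1/(\Lambda n_i)$. By Jensen's inequality and $2\pi_i\pi_j\le\pi_i^2+\pi_j^2$,
$$M^{-20}\le\sum_{i,j}\pi_i\pi_js_{ij}\le\sum_i\pi_i^2n_i=1/\Lambda.$$

Let $f_i$ be the centered version of $\mathbf E[e^{\lambda(\phi_i-\mu_i)}\mid X_i]$. Then $\|f_i\|_4\le2e^{2\lambda^2\sigma^2}$. By Lemma 5,
$$\mathbf Ee^{\lambda(\phi_T-\mu_T)}\le e^{\lambda^2\sigma^2/2}+\Big(\sum_i\mathbf E\big[\mathbf E[f_i\mid\Pi]^2\big]\Big)^{1/2}\le3M^{10}e^{2\lambda^2\sigma^2}.$$
Jensen's inequality and optimization over $\lambda$ bound the absolute bias by $\sigma\sqrt{8\log(3M^{10})}\le9\sigma\sqrt{\log(eM)}$.

For the converse we may assume $M$ is large. Apply (6) with $n=\lfloor\sqrt{M/\log M}\rfloor$. The total overlap is at most $\eta=1/(2\log M)<1$, so the listed units are distinct. Plot these units and assign each point to the nearest mean. By a union bound, all assignments are correct except with probability $\eta$.

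Let $Z_i=\phi_i-\mu_i$, and select the presumed owner of the point with the largest presumed value of $Z_i$. The bias is at least
$$\mathbf E\max_iZ_i-2\sqrt{\eta\,\mathbf E\max_iZ_i^2}\ge\sqrt{2\log n}-C\ge\sqrt{\log M}-C'.\qquad∎$$

### B. Proof of Corollary 2

Rescale so that $\sigma=1$, and group the units by interval. Overlaps within a group are at least $2\bar\Phi(1/2)>0.61$. For $g_i(x)=e^{\lambda(x-\mu_i)}$, the maximum over a group satisfies
$$\int\max_ig_ip_i\le\big(1+1/\sqrt{2\pi}\big)e^{\lambda^2/2}.$$
Condition on the data outside the group, and redirect any choice outside the group to a fixed member. Proposition 3 then shows that the group contributes at most $19e^{\lambda^2/2}$ to $\mathbf Ee^{\lambda(\phi_T-\mu_T)}$. Summing over groups and optimizing over $\lambda$ proves the first bound.

For the second, $n_i$ is at least $e^{-5/2}$ times the size of the group of $i$. Lemma 5 gives $\mathrm{df}\le\sqrt3\,e^{5/2}N\le22N$. ∎
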